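\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\operatorname{op}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\sH}{\mathsf H}
\newcommand{\tX}{\widetilde X}
\newcommand{\hA}{\widehat A}

\title{Sharp Resolution Limits of the GPH-Filtered Hannan--Rissanen Criterion
for Gaussian ARFIMA Order Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GPH-filtered Hannan--Rissanen criterion is known to recover the orders of a
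fixed ARFIMA model. We determine how far this extends to models that vary with
the sample size $n$. We consider Gaussian models whose ARMA transfer function is
bounded above and below on $|z|\le1+\eta$ and is separated by a fixed constant,
in Hankel norm, from every other order with no more parameters. Up to logarithms,
$\eta^{-1}$ observations are necessary and sufficient to identify the orders of
such a model. For orders at most a fixed $k\ge2$, we prove that the criterion
needs about $\eta^{-(10k-1)/4}$ observations, and about $\eta^{-2k}$ if the memory
parameter is known. Both exponents are sharp. If the coefficients lie in a fixed
ball of radius at least $4$ and $\eta=n^{-o(1)}$ is at most $(\log n)^{-10}$, the
largest order bound under which the criterion is uniformly consistent has exact
order $(\log n/\log\eta^{-1})^2$. The lower bounds cover every deterministic
penalty and every growing candidate rectangle, with the bandwidth and the
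preliminary autoregressive order in polynomial ranges. They rest on an explicit
family of models built from Blaschke products.
\end{abstract}

\section{Introduction}

Cai \cite{Cai2026} selects the orders of an ARFIMA process by linear regressions
alone. The data are filtered with the Geweke--Porter-Hudak (GPH) estimate of the
memory parameter \cite{GPH1983}, and a penalized Hannan--Rissanen residual
variance \cite{HR1982} is minimized over a growing rectangle. This avoids the
nonlinear fits of Huang, Chan, Chen and Ing \cite{HCCI2022}. Consistency is
proved for one model at a time. The true orders and the distance of the roots
from the unit circle are fixed, and the penalty is assumed to be small compared
with a population gap $\Delta_n$ whose size is left open. This paper asks how
close to the circle the roots may come, and how fast the true orders may grow,
before the method fails however it is tuned.

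We observe $Y_1,\ldots,Y_n$ from the stationary solution of
\begin{equation}
 \Phi_0(B)(1-B)^{d_0}Y_t=\Theta_0(B)\varepsilon_t .
\end{equation}
The real polynomials $\Phi_0,\Theta_0$ are coprime, have constant term $1$, and
have exact degrees $p_0,q_0$. Put $\Psi=\Theta_0/\Phi_0$. For functions on the
unit circle, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of
normalized arc length, and $\|\cdot\|_\infty$ is the supremum norm.

A uniform statement needs a quantitative form of minimality of the orders. For a
bounded function $F$ with Fourier coefficients $f_j$, and for $r\in\mathbb Z$, let
\[
 \sH_r(F)=(f_{r+1+i+j})_{i,j\ge0},
 \qquad
 s_{p,q}(F)=\text{the $(p+1)$st largest singular value of }\sH_{q-p}(F).
\]
These are the singular values of the Carath\'eodory--Fej\'er method
\cite{Trefethen1981}. We have $\|\sH_r(F)\|_{\op}\le\|F\|_\infty$. Suppose
$F=\Theta/\Phi$, where $\deg\Phi\le p$, $\deg\Theta\le q$, $\Phi(0)=1$, and
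$\Phi$ has no zero on the circle. Then each column of $\sH_{q-p}(F)$ after the
first $p$ is a combination of the preceding $p$, so $s_{p,q}(F)=0$. Hence, for
every bounded $G$,
\begin{equation}\label{eq:hankel}
 s_{p,q}(G)\le\|G-\Theta/\Phi\|_\infty .
\end{equation}

Fix $\bar d\in(0,1/2)$. For $k\ge1$ and $0<\eta\le1$, let $\cM(k,\eta)$ be the
class of models with the following properties.
\begin{assumption}\label{ass:class}
\leavevmode
\begin{enumerate}[label=(\roman*)]
 \item The $\varepsilon_t$ are independent $N(0,1)$ variables,
 $|d_0|\le\bar d$, and $p_0,q_0\le k$.
 \item $1/2\le|\Psi(z)|\le2$ for $|z|\le1+\eta$.
 \item $s_{p,q}(\Psi)\ge1/40$ whenever $p+q\le p_0+q_0$ and $(p,q)\ne(p_0,q_0)$.
\end{enumerate}
\end{assumption}
The subclass on which $\|\Phi_0-1\|^2+\|\Theta_0-1\|^2\le K^2$ is denoted by
$\cM_K(k,\eta)$. All our selectors are scale invariant, so unit variance is only
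a normalization. By \eqref{eq:hankel}, condition (iii) excludes near cancellation
and negligible last coefficients. A selector is \emph{uniformly consistent} on a
sequence of classes if its smallest probability of returning $(p_0,q_0)$ tends
to one.

These classes are statistically easy: up to logarithms, $\eta^{-1}$ observations
are necessary and sufficient, whatever $k$ is. We show that the criterion of
\cite{Cai2026} needs about $\eta^{-(10k-1)/4}$ observations for fixed $k\ge2$.
Most of this loss is due to the Hannan--Rissanen regression, since the exponent
is still $2k$ when $d_0$ is known. We also find the limit for growing orders
under the fixed coefficient ball of \cite{Cai2026}. For $\eta=(\log n)^{-10}$ and
$K\ge4$ it is $k\asymp(\log n/\log\log n)^2$.

The mechanism is that the regression measures the equation error
$\|\Phi\Psi-\Theta\|$. A discrepancy between $\Psi$ and $\Theta/\Phi$ is
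discounted wherever $|\Phi|$ is small. This error goes back to Mullis and Roberts
\cite{MR1976}, and its frequency weighting is familiar in system identification;
see Wahlberg and Ljung \cite{WL1986}. Powers of the width of a cluster also
govern super-resolution \cite{BDGY2020}, but there they reflect the difficulty of
the problem itself, whereas here they belong to the algorithm. Hannan and
Kavalieris \cite{HK1984} found that the error of the preliminary autoregression
pushes the criterion toward larger orders. That effect is the main obstacle to a
lower bound for all penalties, because overfitting could offset underfitting, and
we rule this out by comparing exact constants. The theorems in
\cite{Cai2026,HK1984,HR1982,HCCI2022} concern a fixed true model; see also
\cite{Mendes2026} for recent sufficient conditions for penalized least squares.
We know of no earlier sharp uniform threshold for Hannan--Rissanen order
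selection.

Section \ref{sec:main} recalls the selector and states the results. Section
\ref{sec:example} constructs the examples. Section \ref{sec:approx} derives
approximations that are uniform in the model, and Section \ref{sec:proof}
contains the proofs of the theorems.

\section{The GPH--HR--GIC selector and main results}\label{sec:main}

\subsection{The selector and its tuning}

Let $\lambda_j=2\pi j/n$ and $x_j=-\log\{4\sin^2(\lambda_j/2)\}$ for
$1\le j\le m$, and let $I_Y$ be the periodogram. The GPH estimator is
\[
 \widetilde d=\sum_{j=1}^m w_j\log I_Y(\lambda_j),
 \qquad
 w_j=\frac{x_j-\bar x}{\sum_{i=1}^m(x_i-\bar x)^2}.
\]
We also consider the \emph{oracle} version $\widetilde d=d_0$, which for $d_0=0$
is the classical ARMA procedure. In both cases $\delta=\widetilde d-d_0$, and
$\tX_t=(1-B)^{\widetilde d}Y_t$ is computed with the unobserved values $Y_t$,
$t\le0$, replaced by zero.

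Let $\mathcal I_n=\{n-N+1,\ldots,n\}$ and
$\langle u,v\rangle_N=N^{-1}\sum_{t\in\mathcal I_n}u_tv_t$, with norm
$\|\cdot\|_N$. Let $\hA_\ell$ minimize $\|A(B)\tX\|_N^2$ over polynomials with
$A(0)=1$ and $\deg A\le\ell$, and let $\widehat v_\ell$ be the minimum. Given
$K\in(0,\infty]$, call a pair of real polynomials \emph{feasible} for $(p,q)$ if
\[
 \Phi(0)=\Theta(0)=1,\quad \deg\Phi\le p,\quad \deg\Theta\le q,\quad
 \|\Phi-1\|^2+\|\Theta-1\|^2\le K^2 .
\]
The selector of \cite{Cai2026} minimizes
$\log\widehat\sigma_n^2(p,q)+(p+q)\pi_n$ over $0\le p\le P_n$, $0\le q\le Q_n$,
where
\begin{equation}\label{eq:criterion}
 \widehat\sigma_n^2(p,q)=\min_{(\Phi,\Theta)\text{ feasible}}
 \bigl\|\Phi(B)\tX-\{\Theta(B)-1\}\hA_h(B)\tX\bigr\|_N^2 .
\end{equation}
Ties may be broken in any way. A deterministic choice of $m=m_n$, $h=h_n$,
$N=N_n$, $P_n$, $Q_n$ and $\pi_n>0$ is an \emph{admissible tuning} if
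$h,P_n,Q_n\to\infty$ and, for some $\alpha>0$ and all large $n$,
\begin{equation}\label{eq:tuning}
 n^\alpha\le m\le n^{1-\alpha},\qquad h\le n^{1-\alpha},\qquad
 \alpha n\le N\le n-\max(P_n,Q_n+h).
\end{equation}
The penalty is unrestricted, and the tuning may depend on the class.

\subsection{Main theorems}

The first theorem gives the critical root margin for bounded orders. Its
condition on $K$ makes every true coefficient vector feasible.

\begin{theorem}\label{thm:fixed}
Fix $k\ge2$ and $K\in[2^{k+1},\infty]$. Put
\[
 \beta_k=\frac4{10k-1}\ \text{ for the GPH version},\qquad
 \beta_k=\frac1{2k}\ \text{ for the oracle version}.
\]
If $0<\beta<\beta_k$, some admissible tuning is uniformly consistent on
$\cM(k,n^{-\beta})$. If $\beta>\beta_k$, no admissible tuning is.
\end{theorem}

The second theorem keeps $K$ fixed and lets the true orders grow.

\begin{theorem}\label{thm:growing}
Fix $K\in[4,\infty)$. Suppose that $\eta_n\le(\log n)^{-10}$ and
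$J_n=\log n/\log\eta_n^{-1}\to\infty$. There are a constant $c_K>0$ and an
absolute constant $C_0$ such that the following holds for both versions. If
$1\le k_n\le c_KJ_n^2$, some admissible tuning is uniformly consistent on
$\cM_K(k_n,\eta_n)$. If $k_n\ge C_0J_n^2$, no admissible tuning is.
\end{theorem}

The last theorem shows that these limits are not inherent in the classes. It uses
the classical idea of reading the order from Hankel singular values; see, for
example, Bauer \cite{Bauer2001}.

\begin{theorem}\label{thm:benchmark}
There is a selector, built from the GPH filter, a spectral factorization and
singular value decompositions, that is uniformly consistent on
$\bigcup_{k\ge1}\cM(k,\eta_n)$ whenever $n\eta_n\ge(\log n)^{16}$. If
$n\eta_n\to0$, no selector of any kind is uniformly consistent on
$\cM(1,\eta_n)$.
\end{theorem}

We make no claim about $\beta=\beta_k$, about data-dependent tunings, or about
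variants that recompute the residuals from the fitted ARMA model.

\section{An explicit family of examples}\label{sec:example}

Let $T$ be a real polynomial of degree $k\ge1$ with $T(0)=1$ and all its zeros on
the unit circle. For $0<\tau<1$ put $\rho=1-\tau$, $a=1/10$, and
\begin{equation}
 b(z)=\frac{\rho^kT(z/\rho)}{T(\rho z)},\qquad
 \Psi_{T,\tau}=1+a(b-\rho^k).
\end{equation}
The function $b$ is a Blaschke product, with $k$ factors
$(\rho-\omega z)/(1-\rho\omega z)$, $|\omega|=1$. The polynomials
\[
 \Phi_0(z)=T(\rho z),\qquad
 \Theta_0(z)=(1-a\rho^k)T(\rho z)+a\rho^kT(z/\rho)
\]
are coprime and have exact degree $k$. We always take $d_0=0$ in these examples.
Since $\|b\|=1$ and $b(0)=\rho^k$,
\begin{equation}\label{eq:near-one}
 \|\Psi_{T,\tau}-1\|^2=a^2(1-\rho^{2k})\le2a^2k\tau .
\end{equation}

\begin{lemma}\label{lem:member}
If $4k\eta\le\tau\le1/(32k^2)$, then $\Psi_{T,\tau}$ belongs to $\cM(k,\eta)$.
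If moreover $T=(1+z)^k$, then $1/2\le|\Psi_{T,\tau}|\le2$ also on
$|z-1|\le1/2$.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_{T,\tau}$. On $|z|\le1+\eta$ we have
$|b|\le\{(\tau+\eta)/(\tau-\eta)\}^k\le2$, so $|\Psi-1|\le3/10$. If $T=(1+z)^k$
and $|z-1|\le1/2$, each factor of $b$ is within $\tau/2$ of $1$, and the same
bound follows.

It remains to check Assumption \ref{ass:class}(iii). Connecting the unitary
$2\times2$ realizations of the factors in series gives
$b(z)=\rho^k+z\mathsf C(I-z\mathsf A)^{-1}\mathsf B$. Here
$\left(\begin{smallmatrix}\mathsf A&\mathsf B\\ \mathsf C&\rho^k\end{smallmatrix}\right)$
is unitary, and the $k$ eigenvalues of $\mathsf A$ have modulus $\rho$. The
identities $\mathsf A^*\mathsf A+\mathsf C^*\mathsf C=I
=\mathsf A\mathsf A^*+\mathsf B\mathsf B^*$ show that, for $r\ge0$, the matrix
$\sH_r(b)=(\mathsf C\mathsf A^{i}\mathsf A^r\mathsf A^{j}\mathsf B)_{i,j}$ has the
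same nonzero singular values as $\mathsf A^r$. As $\mathsf A$ is a contraction,
each is at least $|\det\mathsf A|^r=\rho^{kr}$. Thus, for $0\le r\le2k$, the
matrix $\sH_r(\Psi)$ has $k$ singular values of size at least $15a/16$.

Let $p+q\le2k$ and $(p,q)\ne(k,k)$. If $p\le q$, then $p+1\le k$ and we are done.
Otherwise put $r=p-q$, so that $p+1\le k+r$. The matrix $\sH_{-r}(\Psi)$ is the
direct sum of the $r\times r$ reversal matrix and $\sH_r(\Psi)$, plus a matrix
supported in the first $r$ rows and columns. Each of these rows and columns has
norm at most $\|\Psi-1\|$. By \eqref{eq:near-one} the perturbation has norm at
most $a(8k^2\tau)^{1/2}\le a/2$. Hence $s_{p,q}(\Psi)\ge7a/16>1/40$.
\end{proof}

Although no lower order approximates $\Psi_{T,\tau}$ uniformly, one of them
almost solves its ARMA equation.

\begin{lemma}\label{lem:competitor}
Suppose $T(-1)=0$ and put $\Phi=\Phi_0/(1+\rho z)$. There is a real polynomial
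$\Theta$ with $\Theta(0)=1$ and $\deg\Theta\le k-1$ such that
\begin{equation}\label{eq:competitor}
 \Phi\Psi_{T,\tau}-\Theta=\frac{c\,z^k}{1+\rho z},\qquad
 |c|=a\rho^{2k}|T(-\rho^{-2})| .
\end{equation}
If $T=(1+z)^k$, then
\begin{equation}\label{eq:small-gap}
 \|\Phi\Psi_{T,\tau}-\Theta\|^2=a^2(1-\rho^2)^{2k-1},
\end{equation}
and both $\Phi$ and $\Theta$ tend to $(1+z)^{k-1}$ as $\tau\to0$.
\end{lemma}

\begin{proof}
Take $c=(-\rho)^k\Theta_0(-1/\rho)$ and $\Theta=(\Theta_0-cz^k)/(1+\rho z)$. The
formulas follow by substitution, and the limit follows from \eqref{eq:near-one}
and \eqref{eq:small-gap}.
\end{proof}

The population residual variance in \cite{Cai2026} equals
$1+\min\|\Phi\Psi-\Theta\|^2$, the minimum being over feasible pairs. So
\eqref{eq:small-gap} is an upper bound for the gap $\Delta_n$ used there, once
$K\ge2^{k+1}$. Table \ref{tab:gap} shows its size.

\begin{table}[H]
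\centering
\caption{The bound \eqref{eq:small-gap} at $\tau=10^{-3}$, rounded up, and the
powers of $\eta^{-1}$ in the required sample size.}
\label{tab:gap}
\small
\begin{tabular}{c c c c c}
\hline
$k$ & bound on $\Delta_n$ & GPH version & oracle version & Theorem \ref{thm:benchmark}\\
\hline
2 & $8.0\times10^{-11}$ & $19/4$ & 4 & 1\\
3 & $3.2\times10^{-16}$ & $29/4$ & 6 & 1\\
4 & $1.3\times10^{-21}$ & $39/4$ & 8 & 1\\
5 & $5.2\times10^{-27}$ & $49/4$ & 10 & 1\\
\hline
\end{tabular}
\end{table}

The coefficients of $(1+z)^k$ leave every fixed ball. For growing orders we use
the next lemma instead. Polynomials of small norm with a multiple zero on the
circle are classical \cite{LSV1979}; we need all the zeros to lie on the circle.

\begin{lemma}\label{lem:flat}
For every integer $\mu\ge1$ there is a real polynomial $T_\mu$ of degree at most
$C\mu^2$, with $C$ absolute, whose zeros all lie on the unit circle, such that
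\[
 T_\mu(0)=1,\qquad (1+z)^\mu\mid T_\mu,\qquad
 \|T_\mu\|^2\le2.2,\qquad \|T_\mu\|_\infty\le3 .
\]
\end{lemma}

\begin{proof}
For $M\ge2$ let $D_M(z)=M^{-1}\sum_{j<M}(-z)^j$. By the Fej\'er--Riesz theorem
there is a real polynomial $P$ of degree $M-1$, without zeros in the open disc,
with $P(0)=1$ and $|P|^2=c_M(1-|D_M|^2)$ on the circle. In particular $P(-1)=0$.
By Jensen's formula, $\log c_M$ is the mean of $-\log(1-|D_M|^2)$. At
$z=-e^{i\lambda}$ we have $1-|D_M|^2\ge c(M\lambda)^2$ for $|\lambda|\le2\pi/M$,
and $|D_M|\le\pi/(M|\lambda|)$ for $|\lambda|\le\pi$. Thus $\log c_M\le C/M$.
Choose $M=O(\mu)$ with $c_M^\mu\le1.1$.

Put $G=P^\mu$, $s=\deg G$, $G^*(z)=z^sG(1/z)$ and $T_\mu=G+z^{s+1}G^*$. In the
open disc $|G^*|\le|G|$ and $G\ne0$, so $T_\mu$ has no zero there. It is
palindromic, so it has none outside the circle either. Finally,
$\|T_\mu\|^2=2\|G\|^2$ and $\|G\|_\infty^2\le1.1$.
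\end{proof}

\section{Approximation theory}\label{sec:approx}

The constants in the approximation lemmas of \cite{Cai2026} depend on the model,
so we need uniform versions. Every statement in this section holds along an
arbitrary sequence of models satisfying Assumption \ref{ass:class}(i)--(ii). For
a random $Z_n$, the symbols $O_p(Z_n)$ and $o_p(Z_n)$ mean $Z_nO_p(1)$ and
$Z_no_p(1)$.

\subsection{The preliminary estimator}

For a fixed model, the next lemma follows from the theory in
\cite{HDB1998,Robinson1995}.

\begin{lemma}\label{lem:gph}
Suppose that $1/2\le|\Psi|\le2$ on a disc $|z-1|\le r_1\le1$, that $m\to\infty$,
and that $m/(nr_1)\to0$. Let $\kappa$ be the coefficient of $\lambda^2$ in the
expansion of $\log|\Psi(e^{i\lambda})|^2$ at zero. Then $\kappa=O(r_1^{-2})$, and
the GPH error satisfies
\[
 \delta=-\frac{4\pi^2}9\,\kappa\,\frac{m^2}{n^2}
 +o\Bigl(\frac{m^2}{n^2r_1^2}\Bigr)+O_p(m^{-1/2}).
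\]
One may always take $r_1=\eta$, provided $m/(n\eta)\to0$. For white noise,
$m^{1/2}\delta\Rightarrow N(0,\pi^2/24)$.
\end{lemma}

\begin{proof}
Put $F(\lambda)=(1-e^{i\lambda})^{-d_0}\Psi(e^{i\lambda})$ and
\[
 \zeta_j=\frac1{n^{1/2}F(\lambda_j)}\sum_{t=1}^nY_te^{it\lambda_j},\qquad
 \zeta_j^0=\frac1{n^{1/2}}\sum_{t=1}^n\varepsilon_te^{it\lambda_j}.
\]
Since $\sum w_j=0$ and $\sum w_jx_j=1$,
\[
 \delta=\sum_jw_j\log|\Psi(e^{i\lambda_j})|^2+\sum_jw_j\log|\zeta_j|^2 .
\]
Uniformly in $j$, $2mw_j=-\{1+o(1)\}\{1+\log(j/m)+o(1)\}$. The function
$\log|\Psi(e^{i\lambda})|^2$ is even, and its $i$th derivative is $O(r_1^{-i})$
for $|\lambda|\le r_1/2$. Taylor's formula and
$\int_0^1(1+\log u)u^2\,du=2/9$ give the deterministic terms.

The Fej\'er kernel at $x$ is at most $C/(nx^2)$ for $|x|\le3\pi/2$, so
\[
 \E|\zeta_j-\zeta_j^0|^2\le\frac Cn\int_{-\pi}^{\pi}
 \frac{|F(\lambda)/F(\lambda_j)-1|^2}{(\lambda-\lambda_j)^2}\,d\lambda .
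\]
On $[\lambda_j/2,2\lambda_j]$ the integrand is $O(\lambda_j^{-2})$. Elsewhere it
is at most $C(1+|\lambda/\lambda_j|^{-2d_0})/\max(\lambda^2,\lambda_j^2)$. Hence
$\E|\zeta_j-\zeta_j^0|^2\le C/j$.

The $\zeta_j^0$ are independent standard complex Gaussian variables. For $j$
above a constant, $\zeta_j$ therefore has a uniformly bounded density in the
plane, and H\"older's inequality with exponents $3$ and $3/2$ gives
\[
 \E\bigl|\log|\zeta_j/\zeta_j^0|\bigr|
 \le\E\bigl\{|\zeta_j-\zeta_j^0|\,(|\zeta_j|^{-1}+|\zeta_j^0|^{-1})\bigr\}
 \le Cj^{-1/2}.
\]
For the remaining $j$ the left side is bounded, because $\zeta_j$ is Gaussian
with $c\le\E|\zeta_j|^2\le C$. The lower bound here comes from the frequencies
$|\lambda-\lambda_j|\le\pi/n$. Now $\sum|w_j|j^{-1/2}=O(m^{-1/2})$, while
$\sum w_j\log|\zeta_j^0|^2$ has mean zero and variance asymptotic to
$\pi^2/(24m)$. For white noise $\zeta_j=\zeta_j^0$, and Lindeberg's theorem
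applies.
\end{proof}

\subsection{Finite sections of the filtered series}

Let $X=\Psi(B)\varepsilon$ and $\Lambda(z)=\log(1-z)$. We identify a series with
its values at $1,\ldots,n$ and write $|\cdot|$ for the Euclidean norm. Let $S$ be
the $n\times n$ lower shift matrix and $L=\Lambda(S)$, so that
$\|L\|_{\op}\le1+\log n$. Then
\begin{equation}\label{eq:filter}
 \tX=e^{\delta L}(X-R),\qquad R=X-(I-S)^{d_0}Y,\qquad \E|R|^2=O(\log n).
\end{equation}
To prove the last bound, write $R_t=\sum_{j\ge t}\varpi_jY_{t-j}$, where
$\varpi_j$ are the coefficients of $(1-z)^{d_0}$. For $j\ge1$ they are monotone
and $O(|d_0|j^{-1-d_0})$. So $|\sum_{j\ge t}\varpi_je^{ij\lambda}|$ is at most
$Ct^{-1-d_0}/|\lambda|$, by summation by parts, and also at most
$C(t^{-d_0}+|\lambda|^{d_0})$. Use the first bound for $|\lambda|>1/t$ and the
second otherwise. Integrating the square against $C|\lambda|^{-2d_0}$ gives
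$\E R_t^2\le C/t$.

\begin{lemma}\label{lem:gram}
Suppose $1\le D\le\min(n-N,n/\log^5n)$, $N\asymp n$ and $\delta\log^3n=o_p(1)$.
Put $\chi_n=\{|\delta|+(D/n)^{1/2}\}\log^2n$. Uniformly over polynomials $G$ of
degree at most $D$,
\[
 \|G(B)(\tX-X)\|_N=O_p(\chi_n)\|G\|,\qquad
 \|G(B)\tX\|_N^2=\{1+O_p(\chi_n)\}\|G\Psi\|^2 .
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality, the supremum of a trigonometric polynomial of degree
at most $n$ is comparable to its maximum on a grid of $O(n)$ points. Let $x$ be a
block of $j\le n$ consecutive values of $X$, extended by zero. Its covariance
matrix has norm at most $4$. Gaussian tails give
$\sup_\lambda|\sum x_te^{it\lambda}|^2=O_p(j\log n)$. Therefore convolution with
the coefficients of $G$ satisfies
\begin{equation}\label{eq:block}
 |G*x|^2=O_p(j\log n)\|G\|^2
\end{equation}
uniformly in $G$. By \eqref{eq:filter},
\[
 G(S)(\tX-X)=(e^{\delta L}-I)G(S)X-e^{\delta L}G(S)R .
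\]
The first claim follows from \eqref{eq:block} and
$\|G(S)\|_{\op}\le(D+1)^{1/2}\|G\|$.

Now let $x$ be the block indexed by $\mathcal I_n$. The difference between
$|G*x|^2$ and $N\|G(B)X\|_N^2$ consists of three edge sums, each bounded by
$|G*x'|^2$ for a block $x'$ of length at most $2D$. It is thus uniformly
$O_p(D\log n)\|G\|^2$, and its mean is $O(D)\|G\|^2$. Moreover
$N^{-1}|G*x|^2=\langle|G|^2,g\rangle$, where
\[
 g(\lambda)=N^{-1}\sum_{|s-t|\le D}x_sx_t\cos\{(s-t)\lambda\}.
\]
Each $g(\lambda)$ is a quadratic form in standard Gaussian variables whose matrix
has squared Frobenius norm and operator norm $O(D/n)$. The Hanson--Wright
inequality \cite{RV2013} gives
$\Pp\{|g(\lambda)-\E g(\lambda)|>y\}\le2\exp\{-c(n/D)\min(y,y^2)\}$. Hence
$\|g-\E g\|_\infty=O_p\{(D\log n/n)^{1/2}\}$. Since
$\E\|G(B)X\|_N^2=\|G\Psi\|^2\asymp\|G\|^2$, the second claim follows.
\end{proof}

We record three consequences, for $\ell\le D$. First, let $A_\ell$ minimize
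$\|A\Psi\|$ subject to $A(0)=1$ and $\deg A\le\ell$. Polarizing Lemma
\ref{lem:gram} in the normal equations gives
\begin{equation}\label{eq:crude}
 \|\hA_\ell-A_\ell\|=O_p(\chi_n).
\end{equation}
Second, suppose $\ell\ge\max(p,q+h)$. Every residual in \eqref{eq:criterion} then
has the form $A(B)\tX$ with $A(0)=1$ and $\deg A\le\ell$. Thus
\begin{equation}\label{eq:range}
 1-o_p(1)\le\widehat v_\ell\le\widehat\sigma_n^2(p,q)\le4+o_p(1),
\end{equation}
and differences of residual variances are comparable to differences of their
logarithms. Third, put
\[
 E_\ell=1-\hA_\ell\Psi,\qquad
 \cE_\ell(p,q)=\{\widehat\sigma_n^2(p,q)-\widehat v_\ell\}^{1/2}.
\]
By Pythagoras' theorem,
$\|A(B)\tX\|_N^2=\widehat v_\ell+\|(A-\hA_\ell)(B)\tX\|_N^2$. Hence, uniformly
over such $(p,q)$,
\begin{equation}\label{eq:key}
 \cE_\ell(p,q)=\{1+o_p(1)\}\min_{(\Phi,\Theta)\text{ feasible}}
 \|\Phi\Psi-\Theta+\Theta E_h+E_\ell-E_h\| .
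\end{equation}

\subsection{Expansion of the preliminary autoregression}

Define
\[
 \xi_n=(h/N)^{1/2},\qquad
 \widehat c_j=N^{-1}\sum_{t\in\mathcal I_n}\varepsilon_t\varepsilon_{t-j},\qquad
 W_\ell(z)=\sum_{j=1}^{\ell}\widehat c_jz^j .
\]
The $\widehat c_j$ are centered and uncorrelated, with variance $1/N$. For a
deterministic polynomial $\Theta$ and a deterministic function $F$, it follows
that
\begin{equation}\label{eq:W-mean}
 \E\|\Theta W_h\|^2=\xi_n^2\|\Theta\|^2,\qquad
 \langle F,\Theta W_h\rangle=O_p(n^{-1/2})\|F\|\,\|\Theta\|_\infty .
\end{equation}
For $j\le h$, each $\widehat c_j$ is a Gaussian quadratic form of rank at most $n$
and norm at most $1/N$. The joint fourth cumulants of the $N^{1/2}\widehat c_j$
are therefore $O(1/n)$. So, for fixed $i$, the variance of
$(N/h)\sum_{j\le h-i}\widehat c_j\widehat c_{j+i}$ is $O(1/h+1/n)$. For a fixed
polynomial $\Theta$ we obtain
\begin{equation}\label{eq:W-lln}
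 \|\Theta W_h\|^2=\xi_n^2\{\|\Theta\|^2+o_p(1)\}.
\end{equation}

\begin{lemma}\label{lem:long}
Suppose that the model belongs to $\cM(k,\eta)$ with $k\le\log^2n$, that the
tuning is admissible, and that
\[
 h\ge\log^3n,\qquad h\eta/\log n\to\infty,\qquad \delta\log^3n=o_p(1).
\]
For deterministic $\ell$ with $h\le\ell\le\min(2h,n-N)$,
\[
 \|E_\ell-W_\ell-\delta\Lambda\|=o_p(|\delta|+\xi_n),\qquad
 \widehat v_\ell=1+o_p(1).
\]
In particular $\|E_\ell-E_h\|=o_p(|\delta|+\xi_n)$ if $\ell-h=o(h)$.
\end{lemma}

\begin{proof}
Call a term negligible if it is $o_p(|\delta|+\xi_n)$. Let $A$ be the Taylor
polynomial of $1/\Psi$ of degree $\lfloor h/2\rfloor$. Cauchy's estimates give
$\|A\Psi-1\|_\infty\le n^{-10}$ and $\|A\|_\infty\le3$ for large $n$.

The vector $X-\Psi(S)\varepsilon$ consists of the first $n$ entries of
$\sH_0(\Psi)(\varepsilon_0,\varepsilon_{-1},\ldots)^\top$. The matrix
$\sH_0(\Psi)$ has rank at most $k$ and norm at most $2$. With \eqref{eq:filter},
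this gives $|A(S)(X-R)-\varepsilon|=O_p(\log n)$. The stationary series
$V=\Lambda(B)\varepsilon$ satisfies $\E|V-L\varepsilon|^2=O(\log n)$. Hence
\begin{equation}\label{eq:AX}
 \|A(B)\tX-\varepsilon-\delta V\|_N=O_p(\delta^2\log^2n+n^{-1/2}\log n),
\end{equation}
which is negligible.

Let $G$ range over real polynomials with $G(0)=0$, $\deg G\le\ell$ and $\|G\|=1$.
Each $\langle B^iX,V\rangle_N$ has mean $\langle z^i\Psi,\Lambda\rangle$ and
variance $O(1/n)$, since $X$ has a bounded spectral density and $V$ has finite
variance. By Cauchy's inequality and Lemma \ref{lem:gram}, uniformly in $G$,
\[
 \langle G(B)\tX,V\rangle_N=\langle G\Psi,\Lambda\rangle+o_p(1).
\]
Next write
\[
 \tX-X=-R+\delta L(X-R)+(e^{\delta L}-I-\delta L)(X-R).
\]
For $i\ge1$, the sums $\langle S^iR,\varepsilon\rangle_N$ and
$\langle S^iL(X-R),\varepsilon\rangle_N$ have martingale-difference terms. Their
variances are $O(n^{-2}\log n)$ and $O(n^{-1}\log^2n)$. The third part is
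controlled by \eqref{eq:block}. Thus
\[
 \sup_G|\langle G(B)(\tX-X),\varepsilon\rangle_N|
 =O_p\Bigl\{\frac{(\ell\log n)^{1/2}}n
 +|\delta|\Bigl(\frac\ell n\Bigr)^{1/2}\log n+\delta^2\log^3n\Bigr\},
\]
which is negligible.

Let $\mathcal S=\operatorname{span}\{z\Psi,\ldots,z^\ell\Psi\}$, with orthogonal
projection $\Pi$. Define $\Xi\in\mathcal S$ by
$\langle G\Psi,\Xi\rangle=\langle G(B)X,\varepsilon\rangle_N$. The normal
equations and the bounds above show that, up to a uniformly negligible term,
\[
 \langle G(B)\tX,(A-\hA_\ell)(B)\tX\rangle_N
 =\langle G(B)\tX,A(B)\tX\rangle_N
 =\langle G\Psi,\Xi+\delta\Lambda\rangle .
\]
We have $\E\|\Xi\|^2=\ell/N$. By Lemma \ref{lem:gram},
$(A-\hA_\ell)\Psi-\Xi-\delta\Pi\Lambda$ is therefore negligible in norm.

The product of $A\Psi$ and the Taylor polynomial of $\Lambda$ of degree
$\lfloor h/2\rfloor$ lies in $\mathcal S$, so $\|\Pi\Lambda-\Lambda\|\to0$.
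Finally, $\Xi$ and $W_\ell$ represent the same functional
$F\mapsto\sum_jf_j\widehat c_j$, on $\mathcal S$ and on
$\operatorname{span}\{z,\ldots,z^\ell\}$ respectively. These spaces share the
subspace $\{z\Theta_0G:\deg G<\ell-k\}$, which has codimension $k$ in each. Hence
$\E\|\Xi-W_\ell\|^2\le4k/N=o(\xi_n^2)$. This proves the expansion, and then
$\widehat v_\ell=\{1+o_p(1)\}\|1-E_\ell\|^2=1+o_p(1)$.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

\subsection{Population separation}

The first lemma shows that the exponent in \eqref{eq:small-gap} is the worst
possible. Its second part uses the scale $k^{-1/2}$ that is familiar from lower
bounds for polynomials on short arcs \cite{BE1997}.

\begin{lemma}\label{lem:separation}
Let the model belong to $\cM(k,\eta)$. Let $p+q\le p_0+q_0$ and
$(p,q)\ne(p_0,q_0)$, and let $(\Phi,\Theta)$ be feasible for $(p,q)$. Then, for
any $K\le\infty$,
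\begin{equation}\label{eq:sep1}
 \|\Phi\Psi-\Theta\|\ge c_k\eta^{k-1/2}\|\Theta\| ,
\end{equation}
where $c_k>0$ depends only on $k$. If $K<\infty$ and $\eta\le1/(2k)$, then
\begin{equation}\label{eq:sep2}
 \|\Phi\Psi-\Theta\|\ge\eta^{C_K\sqrt k}\|\Theta\| ,
\end{equation}
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Put $U=\Phi\Psi-\Theta$. Choose $\varrho\in[1-\eta/200,1-\eta/400]$ at distance
at least $c\eta/k$ from the moduli of the at most $2k$ zeros of $\Phi\Theta$.
Since $|\Psi'|\le2/\eta$ on the unit disc,
$\|\Psi-\Psi(\varrho\,\cdot)\|_\infty\le1/100$. Apply \eqref{eq:hankel} to
$\Theta(\varrho z)/\Phi(\varrho z)$. Assumption \ref{ass:class}(iii) then yields a
point $z$ with $|z|=\varrho$ and $|U(z)|\ge|\Phi(z)|/100$. At this point also
$|\Theta(z)|\le201|U(z)|$. As $|U(z)|\le(1-\varrho^2)^{-1/2}\|U\|$,
\begin{equation}\label{eq:point}
 \|U\|\ge c\eta^{1/2}\max\{|\Phi(z)|,|\Theta(z)|\}.
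\end{equation}

One of $\Phi,\Theta$, say $G$, has degree at most $k-1$. Each zero $w$ of $G$
satisfies $|z-w|\ge c(\eta/k)(1+|w|)$, so $|G(z)|\ge(c\eta/k)^{k-1}\|G\|$. Since
$\|\Theta\|\le2\|\Phi\|+\|U\|$, this proves \eqref{eq:sep1}.

For \eqref{eq:sep2}, put $s=k^{-1/2}$ and let constants depend on $K$. The mean
of $\log|\Phi|$ on the circle is nonnegative and $\|\Phi\|\le1+K$. So the
negative part of $\log|\Phi|$ has mean at most $1+K$. Hence some $z_0$ on the
circle satisfies $|z-z_0|\le2s$ and $|\Phi(z_0)|\ge e^{-C\sqrt k}$. On the disc
of radius $8s$ about $z_0$,
\[
 |\Phi|\le(1+K)(2k+1)^{1/2}(1+8s)^{2k}\le e^{C\sqrt k}.
\]
By Jensen's formula, $\Phi$ has at most $C\sqrt k$ zeros in the concentric disc
of radius $4s$. Divide $\Phi$ by the corresponding Blaschke factors of that disc.
By Harnack's inequality the quotient has modulus at least $e^{-C\sqrt k}$ at $z$.
Each factor has modulus at least $c\eta/k$ at $z$. Thus
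$|\Phi(z)|\ge\eta^{C\sqrt k}$, and \eqref{eq:point} and $\|\Theta\|\le1+K$ finish
the proof.
\end{proof}

\subsection{Necessary conditions on the tuning}

For a sequence $\eta_n$ and an admissible tuning, put
\[
 u_n=\pi_n+\xi_n^2,\qquad \bar\eta_n=\max(\eta_n,1/h),\qquad
 \nu_n=\xi_n^2+m^{-1}+(m/n)^4 .
\]
In the oracle version the terms containing $m$ are omitted. By \eqref{eq:tuning},
$\nu_n=O(n^{-\alpha})$.

\begin{lemma}\label{lem:necessary}
Let $K\in[4,\infty]$ and $\eta_n\le(\log n)^{-10}$. Suppose that an admissible
tuning is uniformly consistent on $\cM_4(2,\eta_n)$. Then the following hold for
large $n$.
\begin{enumerate}[label=(\roman*)]
\item $\max(h\eta_n,\,h^2\nu_n\log^4n)\ge c>0$. In particular,
$h\ge c\min(\eta_n^{-1},n^{\alpha/3})$.
\item In the GPH version, $m^{-1}+(m/n)^4=o(u_n)$ and
\begin{equation}\label{eq:floor}
 u_n\ge c\min\Bigl\{\Bigl(\frac m{n\bar\eta_n\log^2n}\Bigr)^4,\ (\log n)^{-12}\Bigr\}.
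\end{equation}
\item Let $k\ge2$ be fixed, with $K^2>2\binom{2k}k-2$. If the selector is also
consistent at $\Psi_{(1+z)^k,\tau}$ for every small fixed $\tau$, then
\begin{equation}\label{eq:constant}
 \liminf_{n\to\infty}\frac{2\pi_n}{\xi_n^2}\ge\binom{2k}k\frac{k^2}{(k+1)^2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The auxiliary models used for (i) and (ii) belong to $\cM_4(2,\eta_n)$ for large
$n$, by Lemma \ref{lem:member} and \eqref{eq:near-one}.

\emph{Proof of (i).} Suppose that $h\eta_n\to0$ and $h^2\nu_n\log^4n\to0$ along a
subsequence. We use two models that force incompatible penalties. In both,
Lemma \ref{lem:gph} applies with $r_1=1/2$, so $\delta^2=O_p(\nu_n)$. By
\eqref{eq:crude} with $D=h+2$,
\begin{equation}\label{eq:short}
 \|\hA_\ell-A_\ell\|=o_p(1/h),\qquad \ell=h,\ h+2.
\end{equation}

First take $T=1+z$ and $\tau=1/h$. Then $\Psi=1+a(1-\rho^2)z/(1+\rho z)$. Its
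autocovariances are proportional to $\mathbf 1_{\{j=0\}}-g(-\rho)^{|j|}$, where
\[
 g=\frac{a(1-\rho^2)(1-a\rho)}{\rho+a(1-\rho^2)},\qquad gh\to2a(1-a)<\frac14 .
\]
Write $A_\ell=\sum_{j=0}^\ell y_j^{(\ell)}(-z)^j$. The Yule--Walker equations are
\[
 y_0^{(\ell)}=1,\qquad
 y_j^{(\ell)}=g\sum_{i=0}^{\ell}\rho^{|j-i|}y_i^{(\ell)},\quad 1\le j\le\ell .
\]
For $\ell\le h+2$ this system is a positive contraction in the maximum norm, so
$g\rho^j\le y_j^{(\ell)}\le2g$. Subtracting consecutive equations gives
$y_{j+1}^{(\ell)}-y_j^{(\ell)}=O(h^{-2})$ for $1\le j<\ell$. Subtracting the
systems for $\ell=h$ and $\ell=h+2$ gives $y_j^{(h+2)}-y_j^{(h)}=O(h^{-2})$ for
$j\le h$.

At order $(2,2)$ use $\Theta=1-z^2$, and let $\Phi+z^2$ be the quadratic Taylor
polynomial of $A_{h+2}$. This pair is feasible. All coefficients of
$\Phi+z^2A_h-A_{h+2}$ are $O(h^{-2})$, so \eqref{eq:key} and \eqref{eq:short}
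give $\cE_{h+2}(2,2)=o_p(1/h)$. At the true order $(1,1)$, the residual
polynomial has degree at most $h+1$. It misses the last coefficient of
$\hA_{h+2}$, so $\cE_{h+2}(1,1)\ge c/h$ with probability tending to one.
Consistency forces $\pi_n\ge ch^{-2}$.

Next take $T=(1+z)^2$ and $\tau=h^{-3/4}$. The polynomial $A_\ell$ also minimizes
$\|A\Psi-1\|$. Comparison with the Taylor polynomial of $1/\Psi$ gives
$\|A_\ell\Psi-1\|\le4(1+\tau/8)^{-h}$ for $\ell\ge h$. So $\|E_h\|$ and
$\|E_{h+2}\|$ are $o_p(1/h)$. The pair in Lemma \ref{lem:competitor} has equation
error $O(h^{-9/8})$, whence $\cE_{h+2}(1,1)=o_p(1/h)$. The true order is now
$(2,2)$, and consistency forces $\pi_n=o(h^{-2})$. This is a contradiction.

\emph{Proof of (ii).} By (i), $h\ge c\log^{10}n$. Consider white noise, and the
model with $T=1-z$ and
\[
 \tau=\max\{\bar\eta_n\log^2n,\ (m/n)\log^3n\}\to0 .
\]
The second model has margin $\tau/4$, so Lemmas \ref{lem:gph} and \ref{lem:long}
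apply to both. We claim that, in both, there is a constant $M$ with
\begin{equation}\label{eq:delta-claim}
 \Pp(\delta^2\le Mu_n)\to1 .
\end{equation}

At the true order, the coefficients $f_j$ of $\Phi\Psi-\Theta$ satisfy
$f_3-\rho f_2=f_4-\rho f_3=0$. Apply these two linear functionals to
$(1+\theta z)\Lambda$. At $\rho=1$ their values are $1/6+\theta/2$ and
$1/12+\theta/6$, and the two affine functions of $\theta$ are linearly
independent. Hence there is an absolute $c_1>0$ such that, for large $n$ and all
pairs feasible at the true order,
\[
 \|\Phi\Psi-\Theta+\delta\Theta\Lambda\|\ge c_1|\delta|\,\|\Theta\| .
\]

At order $(p_0,q_*)$ take $\Phi=\Phi_0$ and $\Theta=\Theta_0+\delta G$, where $G$
is the Taylor polynomial of $\Theta_0\Lambda$ of degree $q_*$. This pair is
feasible with probability tending to one, and
$\|\Theta_0\Lambda-G\|\le2(q_*-1)^{-1/2}$. Fix $q_*$ so that this bound is at most
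$c_1/8$, and take $\ell=h+q_*$. By \eqref{eq:key}, \eqref{eq:W-lln} and Lemma
\ref{lem:long}, with probability tending to one,
\[
 \cE_\ell(p_0,q_0)\ge c_1|\delta|/2-3\xi_n,\qquad
 \cE_\ell(p_0,q_*)\le c_1|\delta|/4+3\xi_n .
\]
By \eqref{eq:range}, correct selection requires the difference of the squares to
be at most $5q_*\pi_n$. This proves \eqref{eq:delta-claim}.

For white noise $m^{1/2}\delta$ has a normal limit, so \eqref{eq:delta-claim}
gives $mu_n\to\infty$. The second model is $\Psi=(1-\theta_0z)/(1-\rho z)$ with
$1-\theta_0\sim4\tau/5$. Therefore
\[
 \kappa=\frac{\theta_0}{(1-\theta_0)^2}-\frac\rho{\tau^2}\sim\frac9{16\tau^2}.
\]
Lemma \ref{lem:gph} and \eqref{eq:delta-claim} now give $\{m/(n\tau)\}^4=O(u_n)$,
which is \eqref{eq:floor}. Since $\tau\to0$, we also get $(m/n)^4=o(u_n)$.

\emph{Proof of (iii).} It suffices to consider a subsequence on which
$\pi_n=O(\xi_n^2)$. Fix a small $\tau$ and take $T=(1+z)^k$ and $\ell=h+k+1$. By
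(ii) and Lemma \ref{lem:gph}, $\delta=o_p(\xi_n)$. So $E_h$ and $E_\ell$ both
equal $W_h+o_p(\xi_n)$ in norm.

At order $(k,k)$, the function
$U=\Phi\Psi-\Theta=(\Phi-\Phi_0)\Psi-(\Theta-\Theta_0)$ lies in a fixed
finite-dimensional space. It determines $(\Phi,\Theta)$, because $\Phi_0$ and
$\Theta_0$ are coprime of exact degree $k$. Thus
$\|\Theta-\Theta_0\|_\infty\le C\|U\|$. By \eqref{eq:W-mean},
$\langle U,\Theta_0W_h\rangle=o_p(\xi_n)\|U\|$. Hence, uniformly over feasible
pairs,
\[
 \|U+\Theta E_h+E_\ell-E_h\|^2=\{1+o_p(1)\}\{\|U\|^2+\|\Theta_0W_h\|^2\}.
\]
By \eqref{eq:W-lln}, $\cE_\ell(k,k)^2\ge\xi_n^2\{\|\Theta_0\|^2-o_p(1)\}$.

At order $(k+1,k+1)$ use $(G\Phi_0,G\Theta_0)$, where $G=1-kz/(k+1)$. We have
$\|T\|^2=\binom{2k}k$ and $\langle zT,T\rangle=\binom{2k}{k+1}$, so
\[
 \|T\|^2-\|GT\|^2=\binom{2k}k\frac{k^2}{(k+1)^2}.
\]
As $\Phi_0,\Theta_0\to T$ when $\tau\to0$, the pair is feasible for small $\tau$.
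It gives $\cE_\ell(k+1,k+1)^2\le\xi_n^2\{\|G\Theta_0\|^2+o_p(1)\}$. Both residual
variances tend to one, so consistency forces
$2\pi_n\ge\xi_n^2\{\|\Theta_0\|^2-\|G\Theta_0\|^2-o(1)\}$. Let $\tau\to0$.
\end{proof}

The next lemma turns these conditions into underfitting.

\begin{lemma}\label{lem:underfit}
Consider models of order $(k,k)$, where $k$ may depend on $n$, that satisfy the
hypotheses of Lemma \ref{lem:long} and $\delta^2=o_p(u_n)$. Suppose that
deterministic pairs $(\Phi,\Theta)$, feasible for $(k-1,k-1)$, satisfy
\[
 \|\Phi\Psi-\Theta\|^2=o(u_n),\qquad \|\Theta\|_\infty=O(1),\qquad
 \limsup\|\Theta\|^2<\liminf\frac{2\pi_n}{\xi_n^2}.
\]
Then the probability of selecting $(k,k)$ does not tend to one.
\end{lemma}

\begin{proof}
We may assume that $(k,k)$ lies in the rectangle. The last hypothesis gives
$u_n=O(\pi_n)$. With $\ell=h+k$, equation \eqref{eq:key} and Lemma \ref{lem:long}
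yield
\[
 \log\frac{\widehat\sigma_n^2(k-1,k-1)}{\widehat\sigma_n^2(k,k)}
 \le\frac{\cE_\ell(k-1,k-1)^2}{\widehat v_\ell}
 \le\|\Theta W_h\|^2+o_p(\pi_n).
\]
By \eqref{eq:W-mean}, $\limsup\E\|\Theta W_h\|^2/(2\pi_n)<1$. By Markov's
inequality, the left side is below $2\pi_n$ with probability bounded away from
zero. On that event $(k-1,k-1)$ has a smaller criterion value than $(k,k)$.
\end{proof}

\subsection{Final proof of Theorems \ref{thm:fixed} and \ref{thm:growing}}

\emph{Sufficiency.} Write $\eta=\eta_n$, which is $n^{-\beta}$ in Theorem
\ref{thm:fixed}, and write $k=k_n$ in Theorem \ref{thm:growing}. Take
\[
 m=\lfloor(n\eta)^{4/5}\rfloor,\qquad
 h=P_n=Q_n=\lceil\eta^{-1}\log^3n\rceil,\qquad N=n-2h,\qquad \ell=2h .
\]
Put $e_n=(n\eta)^{-4/5}$ in the GPH version and $e_n=h/n$ in the oracle version.
Along any sequence of models in the class, Lemmas \ref{lem:gph} and
\ref{lem:long} give $\|E_h\|^2+\|E_\ell\|^2=O_p(e_n)$.

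Let $g_n$ be the factor multiplying $\|\Theta\|$ in \eqref{eq:sep1} for Theorem
\ref{thm:fixed}, and in \eqref{eq:sep2} for Theorem \ref{thm:growing}. We choose
$\pi_n$ with
\begin{equation}\label{eq:window}
 ke_n=o(\pi_n),\qquad k\pi_n=o(g_n^2).
\end{equation}
In Theorem \ref{thm:fixed} this is possible, because $\beta<\beta_k$ means
$(2k-1)\beta<4(1-\beta)/5$ in the GPH version and $(2k-1)\beta<1-\beta$ in the
oracle version. In Theorem \ref{thm:growing} put $c_K=(10C_K)^{-2}$. Then
$g_n\ge n^{-1/10}$, $e_n\le n^{-4/5+o(1)}$ and $k\le\log^2n$, so
$\pi_n=n^{-1/2}$ will do.

For $\deg\Theta\le2k$ we have
$\|\Theta E_h\|\le(2k+1)^{1/2}\|\Theta\|\|E_h\|$. The true pair is feasible and
has bounded norm, so \eqref{eq:key} gives $\cE_\ell(p_0,q_0)^2=O_p(ke_n)$. By
\eqref{eq:range}, the criterion at every order with $p+q>p_0+q_0$ exceeds its
value at the truth by at least $\pi_n-O_p(ke_n)$. For all the other false orders,
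\eqref{eq:key}, Lemma \ref{lem:separation} and $\|\Theta\|\ge1$ give
$\cE_\ell(p,q)\ge g_n/2$, simultaneously, with probability tending to one. The
excess of the criterion there is at least $cg_n^2-O_p(ke_n)-2k\pi_n$. By
\eqref{eq:window}, both lower bounds are positive with probability tending to
one.

\medskip
\emph{Necessity in Theorem \ref{thm:fixed}.} The classes increase with $\beta$,
so we may assume $\beta_k<\beta<1$. Suppose that an admissible tuning is
uniformly consistent. Then all parts of Lemma \ref{lem:necessary} apply with
$\eta_n=n^{-\beta}$. Take $T=(1+z)^k$ and $\tau=\bar\eta_n\log^2n$. For large $n$
this model lies in the class and has margin $\tau/(4k)$. Lemma \ref{lem:gph} with
$r_1=1/2$ and Lemma \ref{lem:necessary}(ii) give $\delta^2=o_p(u_n)$ and
$\delta^2=O_p(\nu_n)$. So Lemma \ref{lem:long} applies.

We claim that $\tau^{2k-1}=o(u_n)$. After passing to subsequences there are two
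cases.

If $h\eta_n\ge c$, then $\tau=n^{-\beta+o(1)}$. In the oracle version
$u_n\ge h/n\ge cn^{\beta-1}$. In the GPH version, Lemma \ref{lem:necessary}(ii)
gives
\[
 u_n\ge n^{-o(1)}\max\Bigl\{\frac1m,\ \min\Bigl(1,\frac m{n\eta_n}\Bigr)^4\Bigr\}
 \ge n^{-4(1-\beta)/5-o(1)} .
\]
In either version the claim follows from $\beta>\beta_k$.

If $h\eta_n\to0$, then Lemma \ref{lem:necessary}(i) gives
$h^{-2}=O(\nu_n\log^4n)$ and $h\ge n^{\alpha/3}$. Since $\nu_n=O(u_n)$,
\[
 \tau^{2k-1}\le h^{-3}\log^6n=O(u_nh^{-1}\log^{10}n)=o(u_n).
\]

The pair from Lemma \ref{lem:competitor} is feasible, has squared equation error
$o(u_n)$, and satisfies $\Theta\to(1+z)^{k-1}$. Hence
$\|\Theta\|^2\to\binom{2k-2}{k-1}$. The ratio of the right side of
\eqref{eq:constant} to this limit is
\[
 \frac{2k(2k-1)}{(k+1)^2}\ge\frac43\qquad(k\ge2).
\]
Lemma \ref{lem:underfit} now contradicts uniform consistency.

\medskip
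\emph{Necessity in Theorem \ref{thm:growing}.} Let $\mu=\lceil4J_n\rceil$,
$T=(1+z)T_\mu$ and $\tau=\eta_n^{1/2}$, with $T_\mu$ from Lemma \ref{lem:flat}.
Then $k:=\deg T\le C_0J_n^2$ for an absolute constant $C_0$. In particular
$k=o(\log^2n)$. Suppose that $k_n\ge C_0J_n^2$ and that an admissible tuning is
uniformly consistent on $\cM_K(k_n,\eta_n)$.

Since $\eta_n=n^{-o(1)}$, Lemma \ref{lem:necessary}, with $k=2$ in part (iii),
gives
\begin{equation}\label{eq:growing-floor}
 h\ge c/\eta_n,\qquad \liminf2\pi_n/\xi_n^2\ge8/3 .
\end{equation}
In the GPH version it also gives $u_n\ge c\{m/(n\eta_n\log^2n)\}^4$.

For large $n$ we have $4k\eta_n\le\tau\le1/(32k^2)$. Moreover
$\|\Phi_0\|^2\le\|T\|^2\le8.8$, and $\|\Theta_0-\Phi_0\|\le6\|\Psi-1\|\to0$. The
squared norm of the coefficient vector is therefore at most $15.6+o(1)$. Hence
$\Psi=\Psi_{T,\tau}$ lies in $\cM_4(k_n,\eta_n)$.

This model has margin $r_1=\tau/(4k)$, and $hr_1/\log n\to\infty$. Lemma
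\ref{lem:gph} gives
\[
 \delta^2=O_p\Bigl\{\frac1m+\Bigl(\frac{mk}{n\eta_n^{1/2}}\Bigr)^4\Bigr\}.
\]
This bound is polynomially small in $n$, so Lemma \ref{lem:long} applies. It is
also $o(u_n)$, because $k\eta_n^{1/2}\log^2n\to0$.

On $|z+1|\le1/k$ we have $|T|\le6e$, and $T$ vanishes at $-1$ to order more than
$\mu$. Also $3k\tau\le\eta_n^{1/4}$ for large $n$. Schwarz's lemma gives
\[
 |T(-\rho^{-2})|\le6e(3k\tau)^{\mu}\le6e\,\eta_n^{J_n}=6e/n .
\]
By \eqref{eq:competitor}, the pair from Lemma \ref{lem:competitor} satisfies
$\|\Phi\Psi-\Theta\|_\infty\le n^{-1+o(1)}$, while $u_n\ge1/n$. Here
$\Phi(z)=T_\mu(\rho z)$. Thus $\|\Theta\|_\infty=O(1)$ and
$\|\Theta-\Phi\|\to0$. The pair is feasible, and
$\limsup\|\Theta\|^2\le2.2<8/3$. Lemma \ref{lem:underfit} and
\eqref{eq:growing-floor} contradict uniform consistency. \(\square\)

\subsection{Proof of Theorem \ref{thm:benchmark}}

Take $m=\lfloor\log^{12}n\rfloor$, $D=\lfloor n/\log^{12}n\rfloor$ and $N=n-D$.
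Define the spectral estimate
\[
 \widehat f(\lambda)=\frac1{ND}\sum_{t\in\mathcal I_n}
 \Bigl|\sum_{j=0}^{D-1}e^{-ij\lambda}\tX_{t-j}\Bigr|^2 .
\]
Let $\widehat\Psi$ be its Fej\'er--Riesz factor: the polynomial without zeros in
the open disc for which $\widehat\Psi(0)=1$ and $|\widehat\Psi|^2$ is
proportional to $\widehat f$. Select a pair that minimizes $p+q$ subject to
$s_{p,q}(\widehat\Psi)\le1/\log n$. The pair $(0,D)$ always satisfies this
constraint.

Suppose $n\eta_n\ge\log^{16}n$. Lemma \ref{lem:gph} gives
$\delta=O_p(\log^{-6}n)$. By Lemma \ref{lem:gram}, $\widehat f$ is uniformly
within $O_p(\log^{-4}n)$ of the Fej\'er mean of order $D$ of $f=|\Psi|^2$. Since
$f\le4$ and $|f'|\le8/\eta_n$, that mean is within
$C\log(D\eta_n)/(D\eta_n)=O(\log^{-3}n)$ of $f$.

Hence $v=\log\widehat f-\log f$ satisfies $\|v\|_\infty=O_p(\log^{-3}n)$, and
Bernstein's inequality gives $\|v'\|_\infty=O_p(n)$. Split the singular integral
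for the conjugate function of $v$ at distance $n^{-2}$ from the singularity. This
bounds the conjugate function by $C\|v\|_\infty\log n+Cn^{-2}\|v'\|_\infty$.
Consequently
\[
 \sup_{p,q}|s_{p,q}(\widehat\Psi)-s_{p,q}(\Psi)|
 \le\|\widehat\Psi-\Psi\|_\infty=O_p(\log^{-2}n).
\]
As $s_{p_0,q_0}(\Psi)=0$, Assumption \ref{ass:class}(iii) shows that the true
order is selected with probability tending to one.

Finally, suppose $n\eta_n\to0$. White noise and $\Psi_{1+z,\,4\eta_n}$ both
belong to $\cM(1,\eta_n)$ and have different orders. Their covariance matrices
differ by $O(\eta_n)$ in each entry. The Kullback--Leibler divergence between the
two samples is therefore $O(n^2\eta_n^2)\to0$, and no selector is consistent for
both. \(\square\)

\end{document}
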